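\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\bv}{\mathbf v}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\Rob}{\mathrm{ROBUST}}

\begin{document}

\title{Opacity of Discrete Event Systems under Uncertain Sensor Attacks: A Decidability Dichotomy for Factor-Closed Regular Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing tests for opacity under sensor attacks take the attack languages as given. A designer usually knows only an upper bound on them, which we call an envelope, while the user from whom the secret is kept may know them exactly. Strong opacity under the envelope does not imply strong opacity under smaller attack languages. We therefore study robust opacity, which requires strong opacity for every choice of nonempty attack languages inside the envelope.
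For a regular, factor-closed envelope $U$ common to all attackable transitions, we determine exactly when this property can be verified. Call $U$ almost local if, for some $N$ and $c$, every string whose factors of length at most $N$ lie in $U$ is a concatenation of $c$ strings of $U$. If $U$ is almost local, robust opacity is decidable. Otherwise it is undecidable, even with a number of attackable transitions that depends only on $U$. One can decide which case holds.
In particular, opacity can be verified against an attacker about whom nothing is known, but not against one who is known to send strings of $a$'s containing at most one $b$. The positive result also decides identities between regular expressions with language variables and letter constants over a given finite alphabet.

{\bf Keywords:} Discrete event systems, opacity, sensor attacks, robustness, decidability, automata
\end{abstract}

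\section{Introduction}

A discrete event system (DES) is opaque if a user who watches its output can never be sure that a secret behavior has occurred. The secret may be a language \cite{lin} or a set of states \cite{saboori}; see \cite{jacob} for a survey. For finite automata and a given observation mapping that preserves regularity, verification amounts to an inclusion of regular languages \cite{wintenberg}. It is PSPACE-complete for the natural projection \cite{cassez}.

Sensor attacks change the observation mapping. In the ALTER model \cite{alter}, the event of an attackable transition $tr$ may be replaced by any string of an attack language $A_{tr}$. Zheng, Liu, Shu and Lin \cite{source} define opacity in this model. For a user who knows the attack languages they obtain strong $W$-$CA$-opacity, which they verify by inserting an automaton for each $A_{tr}$ into the plant.

This test requires the designer to know the attack languages as well. The usual answer to uncertainty is to enlarge them, and to allow every string when nothing is known \cite{lwcy}. That is sound for properties that pass to smaller attack languages, but strong $W$-$CA$-opacity is not such a property. Forged strings also provide innocent explanations of an observation. A user who has installed the attack knows which strings are never forged, and can discard explanations on which the designer relied. A security guarantee must therefore hold for \emph{every} attack inside the designer's envelope. We call this robust opacity. An infinite envelope contains infinitely many attacks, each with its own observer.

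In this paper, we classify all regular, factor-closed envelopes according to whether robust opacity is decidable, assuming that the attackable transitions share one envelope and choose their attack languages independently. Factor-closed means that an attacker who might send a string might also send any contiguous part of it. The classification is not monotone. The problem is decidable for the envelopes $a^*b^*$ and $\{a,b\}^*$, and undecidable for $a^*b^*\cup b^*a^*$, which lies between them.

Apart from \cite{source}, the closest work concerns regular expressions with variables, since robust opacity is an inclusion that must hold under all substitutions of languages. Without constants and envelopes, it is classical that one may treat the variables as fresh letters; see \cite[Prop.~4]{nakamura}. This fails in our setting. Variables that range over letters are studied in \cite{barceló}. The undecidability results for language equations in \cite{okhotin} concern the existence and uniqueness of solutions. Those for finite substitutions \cite{halava} concern two given substitutions and all strings of a regular language. Havlena et al.\ \cite{havlena} decide whether one concatenation of regularly constrained string variables can avoid another as a factor. Here the unknowns are languages, so the number of strings in a counterexample has no bound in advance. We know of no earlier decision procedure for this problem, even for the envelope of all strings.

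Some ingredients of our proofs have precedents. Choosing a string in a regular language so that it cannot be matched at a wrong place is an idea used in \cite{havlena}. The insertion of idempotents in Lemma~\ref{lem:structure} is the usual argument behind the delay theorem \cite{tilson}. Our reduction follows the familiar plan of letting one language contain all faulty computations of a machine.

The paper is organized as follows. Section~\ref{s2} gives the background. Section~\ref{s3} defines robust opacity and states the dichotomy. Section~\ref{s4} proves the decidable side and Section~\ref{s5} the undecidable side. Section~\ref{s6} concludes.

\section{Background}\label{s2}

\subsection{Opacity under sensor attacks}

We use the model of \cite{source}. A DES is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0,Q_J,Q_K)$ with observable events $\Sigma_o\subseteq\Sigma$. The strings leading to $Q_J$ form the language $J$, and those leading to $Q_K$ form $K$. Some observable events are attackable, and so are the transitions that they label.

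An \emph{attack} $\pi$ assigns a nonempty language $A_{tr}\subseteq\Sigma_o^*$ to each attackable transition $tr$. Along a string of $G$, an unobservable transition emits $\varepsilon$, an attackable transition $tr$ emits any string of $A_{tr}$, and every other transition emits its event. The choice is made anew at each occurrence. Let $\Phi^\pi(L)$ be the set of observations that strings of $L$ can produce. Then $J$ is \emph{strongly $W$-$CA$-opaque} with respect to $K$ under $\pi$ if
$$\Phi^\pi(J)\subseteq\Phi^\pi(K).$$

\subsection{Strings and semilinear sets}

A \emph{factor} of a string is a contiguous substring. A language is \emph{factor-closed} if it contains all factors of its strings. A string has \emph{period} $p\geq1$ if any two of its letters at distance $p$ agree. Strings $y,y'$ are \emph{syntactically equivalent} for $U$ if $pys\in U\Leftrightarrow py's\in U$ for all strings $p,s$. For regular $U$ this is a congruence of finite index, so each string has a positive power $e$ equivalent to $ee$, called an \emph{idempotent}.

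A \emph{linear} set has the form $\mathbf b+\mathbb N\mathbf p_1+\dots+\mathbb N\mathbf p_r$, where the base $\mathbf b$ and the periods $\mathbf p_j$ are vectors over $\mathbb N$. A \emph{semilinear} set is a finite union of linear sets. We use two classical results, both effective. The vectors of letter counts of a regular language form a semilinear set \cite{parikh}. The semilinear sets are exactly those definable in Presburger arithmetic \cite{gs}.

\section{Robust opacity of discrete event systems}\label{s3}

We begin with an example showing that it is unsound to test the envelope alone.

\begin{example}
Let $G$ consist of the transitions $(0,\sigma,1)$ and $(1,a,2)$, with initial state $0$, $Q_J=\{2\}$ and $Q_K=\{1\}$. Both events are observable, and only $\sigma$ is attackable. Under the attack language $A$, opacity means $Aa\subseteq A$. This holds for $A=a^*$. It fails for every finite nonempty $A\subseteq a^*$.
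\end{example}

\begin{definition}
Let $U\subseteq\Sigma_o^*$ be a nonempty language, called the \emph{envelope}. $J$ is \emph{robustly opaque} with respect to $K$ and $U$ if $\Phi^\pi(J)\subseteq\Phi^\pi(K)$ for every attack $\pi$ whose attack languages are all contained in $U$. For fixed $U$, $\Rob(U)$ is the problem of deciding this for a given $G$. The observable events of $G$ must include the letters used in $U$, and may include others.
\end{definition}

\begin{definition}
For a nonempty factor-closed language $F$, let $\Loc_N(F)$ be the set of strings whose factors of length at most $N$ all belong to $F$. We call $F$ \emph{almost local} if
$$\Loc_N(F)\subseteq F^c\quad\text{for some }N,c\geq1.$$
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $U$ be nonempty, regular and factor-closed.
\begin{enumerate}
\item If $U$ is almost local, then $\Rob(U)$ is decidable.
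\item Otherwise $\Rob(U)$ is $\Pi^0_1$-complete, even for systems with a number of attackable transitions that depends only on $U$.
\item It is decidable, given $U$, which case holds.
\end{enumerate}
\end{theorem}

\begin{example}
A language defined by finitely many forbidden factors is almost local, with $c=1$. This covers $\Sigma_o^*$, the replay envelope $a^*$, and $a^*b^*$. The language $a^*b^*\cup b^*c^*$ is almost local too, since every string in its $\Loc_2$ is a concatenation of two of its strings. The languages $a^*\cup a^*ba^*$ and $a^*b^*\cup b^*a^*$ are not, as high powers of $a^Nb$ and of $a^Nb^N$ show.
\end{example}

It is convenient to restate the problem in terms of variables. An \emph{instance} consists of an alphabet $\Gamma$, a finite set $\cX$ of variables, a regular envelope $U_x\subseteq\Gamma^*$ for each $x\in\cX$, and two nondeterministic automata $\cJ,\cK$ over $\Gamma\cup\cX$ without $\varepsilon$-transitions.

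A \emph{valuation} $A$ chooses sets $A_x\subseteq U_x$, possibly empty. In a \emph{run} under $A$, a step labeled by a letter reads that letter, and a step labeled $x$ reads a string of $A_x$. Steps of the second kind are called \emph{pieces}. A run \emph{uses} a piece of another run when it reads the same string with the same variable. It uses the piece \emph{at its own place} if the positions are also the same. A \emph{leak} is a pair $(A,w)$ such that $\cJ$ accepts $w$ under $A$ and $\cK$ does not. Its length is $|w|$.

\begin{proposition}\label{prop:instance}
From $G$ and a regular envelope $U$ one can construct an instance, with all $U_x=U$, that has a leak if and only if robust opacity fails. Moreover, $\Rob(U)\in\Pi^0_1$.
\end{proposition}

\begin{IEEEproof}
Relabel the attackable transitions by distinct variables $x_1,\dots,x_r$, and erase the unobservable events. This turns $J$ and $K$ into regular languages $L_J$ and $L_K$. Take a new letter $\$$, put $\Gamma=\Sigma_o\cup\{\$\}$, and let $\cJ$ and $\cK$ accept $L_J\$x_1\cdots x_r$ and $L_K\$\Gamma^*$. A valuation has a leak exactly when all its languages are nonempty and the corresponding attack violates opacity.

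A leak remains a leak if $A$ is reduced to the pieces of one accepting run of $\cJ$. Hence it suffices to consider valuations made of factors of $w$, and these leaks can be enumerated.
\end{IEEEproof}

\section{Verification for almost local envelopes}\label{s4}

In this section, we prove a result that is more general than part 1 of Theorem~\ref{thm:main}. A variable may label many transitions, and the envelopes need not be equal or factor-closed.

\begin{theorem}\label{thm:dec}
For an instance, let $F$ consist of $\varepsilon$ and all factors of strings of the envelopes. Suppose that $F$ is almost local and that
\begin{equation}\label{eq:merge}
U_x\Gamma^*U_x\cap F\subseteq U_x\quad\text{for all }x\in\cX.
\end{equation}
Then one can compute a bound such that, if there is a leak, there is one whose length is within the bound. Hence the existence of a leak is decidable.
\end{theorem}

The proof has three parts. Lemma~\ref{lem:zones} merges the pieces of a leak into boundedly many large pieces. This is harmless unless $\cK$ can use a large piece at a wrong place. Lemma~\ref{lem:mark} prevents this for the large pieces that are far from periodic. The nearly periodic ones are left unmerged, and the arithmetic argument of Lemma~\ref{lem:sparse} deals with their many small pieces.

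\subsection{Merging pieces}

For each pair of states of $\cJ$, add a transition between them labeled by a new \emph{dummy} variable. Its envelope is the set of strings that lead from the first state to the second by letter steps. Dummy variables do not occur in $\cK$, so the extended instance has the same leaking strings.

\begin{lemma}\label{lem:zones}
Under the assumptions of Theorem~\ref{thm:dec}, one can compute $m$ with the following property. If there is a leak, then there are a leak $(A,w)$ and an accepting run of $\cJ$ on $w$, cut into at most $m$ consecutive \emph{zones}, such that:
\begin{enumerate}
\item each zone can be \emph{sealed}, that is, replaced by one piece of the extended instance that reads the same string between the same states;
\item $\cK$ has no accepting run on $w$ under $A$, even if it may also use the sealed zones at their own places.
\end{enumerate}
\end{lemma}

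\begin{IEEEproof}
Since $\Loc_N(F)$ is regular, we can find $N,c$ with $\Loc_N(F)\subseteq F^c$ by search. Let $(A,w)$ be a shortest leak of the original instance. A \emph{break} is a factorization $w=pfs$ with $|f|\leq N$ and $f\notin F$. No piece contains $f$. Hence every run on a string that begins with $pf$ is between two steps, or at its start, after reading $pf'$ for some proper prefix $f'$ of $f$.

Record for each break the string $f$ and the sets of states of $\cJ$ and $\cK$ reached on these strings $pf'$. The record determines which states are reached on any continuation of $pf$. If two breaks $w=pfs=p'fs'$ with $|p|<|p'|$ had the same record, then $(A,pfs')$ would be a shorter leak. So breaks start at a computably bounded number of positions. The parts of $w$ between these positions lie in $\Loc_N(F)\subseteq F^c$. Therefore an accepting run of $\cJ$ can be cut into boundedly many segments, each of which is a single step or reads a string of $F$.

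Let $R(i)$ be the set of states of $\cK$ reached under $A$ on the first $i$ letters of $w$. Color a piece that ends at position $i$ by its variable, its target state in $\cJ$, and $R(i)$. In each segment, form a zone that extends from the first piece to the last piece of the same color, and repeat on the rest of the segment. No color starts two zones in one segment. The remaining maximal sequences of letter steps also become zones. The number of zones is bounded, and those of the last kind are sealed by dummy variables.

Consider a zone whose first piece has variable $x$. Its string is in $U_x$, by (\ref{eq:merge}) if it has more than one piece. The transition of its first piece leads to the state in which the zone ends. So that transition seals the zone. Suppose that the zone extends from $i$ to $j$ and that its first piece ends at $i'$. An $x$-transition of $\cK$ from a state of $R(i)$ leads into $R(i')=R(j)$. By induction along a run, using sealed zones at their own places adds nothing to any $R(j)$. This proves 2).
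\end{IEEEproof}

\subsection{Strings with few nonzero letters}

In this subsection the instance is arbitrary, and its alphabet has a distinguished letter $0$. Fix $\theta\geq1$ such that $0^\theta$ and $0^{2\theta}$ are syntactically equivalent for every envelope. Write
$$w=0^{n_0}b_10^{n_1}\cdots b_e0^{n_e},\qquad b_i\neq0.$$
The factors $0^{n_i}$, including the empty ones, are the \emph{blocks} of $w$. A piece is \emph{pure} if it consists of zeros. Any other piece consists of a \emph{head} of zeros, nonzero letters separated by \emph{inner blocks}, and a \emph{tail} of zeros.

\begin{lemma}\label{lem:sparse}
Given the instance and $d$, one can compute $B$ with the following property. Let $\rho$ be an accepting run of $\cJ$ on a string $w$ with at most $d$ nonzero letters, and let all pure pieces of $\rho$ have length at least $\theta$. Suppose that $\cK$ has no accepting run on $w$ that uses only pieces of $\rho$, and uses those with an inner block longer than $B$ only at their own places. Then there is a leak of length at most $B$.
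\end{lemma}

\begin{IEEEproof}
Let $\cK$ have $\kappa$ states. The \emph{atoms} of $\rho$ are its pure pieces and the heads, tails and inner blocks of its other pieces. Each atom lies in one block. The \emph{load} of an inner block of $\rho$ is its length. The load of any other block is the number of $0$-steps and pure pieces of $\rho$ in it.

\smallskip\noindent\emph{Step 1: Choosing a threshold.}
Step 3 specifies a computable function $f$ with $f(T)>T$ that does not depend on $\rho$. Call $T$ \emph{good} if none of the following numbers lies in $(T,f(T)]$:
\begin{itemize}
\item[(i)] the loads of the blocks;
\item[(ii)] for each variable that has a pure piece, the length of its shortest one;
\item[(iii)] the lengths of the atoms in blocks of load at most $T$.
\end{itemize}
Put $T_0=\theta$ and $T_{j+1}=f(T_j)$. The intervals $(T_j,T_{j+1}]$ are disjoint, so (i) and (ii) spoil at most $d+1+|\cX|$ indices. Along consecutive indices $j,j+1,\dots$ that they do not spoil, list (iii) does not change. It has at most $(d+1)(T_j+2)$ entries, and each entry spoils at most one index. Hence there is a good $T\geq\theta$ below a computable bound $T^*$. Fix it.

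Call a block \emph{light} if its load is at most $T$, and \emph{heavy} otherwise. Call a variable \emph{fine} if it has a pure piece of length at most $T$, and \emph{coarse} otherwise. Heavy loads, and the lengths of pure pieces of coarse variables, exceed $f(T)$. Put $W=\theta\cdot(\kappa T)!$.

\smallskip\noindent\emph{Step 2: Shortening heavy blocks.}
Shorten each heavy inner block to the length in $(T,T+W]$ with the same residue modulo $W$.

For any other heavy block, let $c$ be its number of $0$-steps. Let $k_{x,r}$ be its number of pure pieces with variable $x$ and length congruent to $r$ modulo $W$, and put $k_x=\sum_rk_{x,r}$. Consider the following properties of the vector $(c,(k_{x,r}))$.
\begin{itemize}
\item[(a)] Between the states at which these steps of $\rho$ begin and end, $\cJ$ has a path whose labels are $c$ zeros and $k_x$ copies of each $x$.
\item[(b)] $c+\sum k_x>T$, and $c+\sum rk_{x,r}$ has its present residue modulo $W$.
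\item[(c)] For states $q,q'$ of $\cK$ and $|\eta|\leq2T$, the statement $E(q,q',\eta)$: some path of $\cK$ from $q$ to $q'$ consists of $k_x$ distinguished $x$-steps for each $x$, together with other steps of total length $c+\eta$. Each other step is a $0$-step or uses a pure piece of $\rho$ of length at most $T$.
\end{itemize}
The vectors that satisfy (a) and (b), and give each statement in (c) its present truth value, form a semilinear set. Given $T$, this set belongs to a computable finite family. Our vector lies in one of its linear components, and so dominates the base of that component. Keep only as many $0$-steps and pure pieces of each kind as this base prescribes, and arrange them along a path given by (a).

All loads are now at most a number $R=R(T)\geq T+W$ computable from $T$. Every heavy block is still longer than $T$. Let $s_i$ be the length lost by block $i$. It is a multiple of $W$. It is zero for a light block and exceeds $f(T)-R$ for a heavy one.

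\smallskip\noindent\emph{Step 3: A linear set of lengths.}
Regard the lengths of the surviving atoms and the numbers $s_i$ as $\nu$ unknowns, and let $\bv$ be their present values. Let $S_i$ be the affine form for the length of the shortened block $i$. It is the sum of its atoms plus its number $c_i$ of $0$-steps. Thus $n_i=(S_i+s_i)(\bv)$. An \emph{$h$-sum} is a sum of at most $h$ terms, each an atom or the constant $1$, with repetitions allowed.

Consider the vectors $\bv'\in\mathbb N^\nu$ that agree with $\bv$ in three respects: the residue of each coordinate modulo $W$; the minimum of each coordinate and $T+1$; and the truth value of
\begin{equation}\label{eq:compare}
\lambda\leq S_i+s_i
\end{equation}
for every $i$ and every $(2\kappa W+2)$-sum $\lambda$. Given $T$, this Presburger set again belongs to a computable finite family. So it contains a linear set
$$\{\bv(t)=\mathbf b+t_1\mathbf p_1+\dots+t_r\mathbf p_r: t\in\mathbb N^r\}\ni\bv,$$
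where $r$ and all entries of the base and periods are at most a computable $H=H(T)$. Neither $R$ nor $H$ depends on $f$, and we define
$$f(T)=R+H+2T.$$
In $\bv$, the $s_i$ of heavy blocks and the pure pieces of coarse variables exceed $H$. Each of these coordinates is therefore positive in some period.

Call an atom \emph{free} if it lies in a heavy block and has length at least $\theta$. Pure pieces in heavy blocks are free, and so are heavy inner blocks. By (iii), an atom that is not free has length at most $T$ or greater than $f(T)$.

\smallskip\noindent\emph{Step 4: Choosing new lengths.}
Let $M=W\nu Z$, where $Z\geq1$ is fixed below. Take integers $t_j\in[M,2M]$, and an integer $z_\alpha\in[0,Z]$ for each free atom $\alpha$. Obtain $\bv'$ from $\bv(t)$ by adding $Wz_\alpha$ to each free atom $\alpha$. Give the atoms the lengths in $\bv'$.

Lengths below $\theta$ have not changed. The others are still at least $\theta$ and have kept their residues modulo $\theta$. So all pieces remain in their envelopes, and we obtain an accepting run $\rho'$ of $\cJ$ on a string $w'$. The pure pieces of coarse variables now have length at least $M$. For a heavy block we have $s_i\geq M$ at $\bv(t)$, so for every block
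\begin{equation}\label{eq:slack}
S_i(\bv')\leq(S_i+s_i)(\bv(t)).
\end{equation}
It follows that $|w'|\leq CM$ for an integer $C$ that is computable from $T$ and independent of $Z$.

Call the forms $S_i-\lambda$, where $\lambda$ is a $(\kappa(C+1)+2)$-sum, \emph{relevant}. Let $Z$ be their number. The value of a relevant form at $\bv'$ is an affine function of $(t,z)$. Unless this function is identically zero, it vanishes for at most a fraction $1/(Z+1)$ of the choices. We can therefore choose $(t,z)$ so that only the identically zero functions vanish. This gives:
\begin{quote}
$(*)$ A relevant form that vanishes at $\bv'$ has coefficient zero on every free atom, and vanishes at $\bv$.
\end{quote}
Let $B$ bound $f(T)$ and all possible values of $CM$ for $T\leq T^*$.

\smallskip\noindent\emph{Step 5: The new string leaks.}
Let the valuation consist of the pieces of $\rho'$. Suppose that $\cK$ accepts $w'$, and name each variable step of the accepting run by a piece that it uses. We build a run on $w$ that contradicts the hypothesis. Keep all steps that read nonzero letters, giving their pieces the original strings. It remains to fit each block $i$.

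\emph{Case 1: Block $i$ is read as an inner block $\alpha$ of a piece.} Apply $(*)$ to $S_i-\alpha$. If $\alpha$ is free, it must be block $i$ itself. The piece is then used at its own place, where it also fits $w$. If $\alpha$ is not free, then $S_i(\bv)=\alpha(\bv)\leq T$. So block $i$ is light and $n_i=\alpha(\bv)$, as required.

Otherwise block $i$ is read as a tail, a path $\gamma$ of $0$-steps and pure pieces from a state $q$ to a state $q'$, and a head. The tail and the head may be absent. All atoms used here have their original lengths in $\bv$. Call a state of $\cK$ \emph{elastic} if it lies on a nonempty cycle labeled by zeros and fine variables. With pieces of $\rho$, a simple cycle of this kind can read $0^p$ for some $1\leq p\leq\kappa T$. Hence an elastic state has a loop that reads $0^W$.

\emph{Case 2: $\gamma$ visits an elastic state.} Before and after that visit, remove cycles whose length as strings is divisible by $W$, until each side has fewer than $\kappa W$ steps. The remaining length, including the tail and head, is a $(2\kappa W+2)$-sum $\lambda$. We have $\lambda(\bv(t))\leq\lambda(\bv')\leq S_i(\bv')$. By (\ref{eq:slack}), inequality (\ref{eq:compare}) holds at $\bv(t)$, and hence at $\bv$. Thus $\lambda(\bv)\leq n_i$. Modulo $W$ we have $\lambda(\bv)\equiv\lambda(\bv')\equiv S_i(\bv')\equiv n_i$. Loops at the elastic state supply the missing zeros.

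\emph{Case 3: $\gamma$ visits no elastic state.} Any $\kappa$ consecutive steps of $\gamma$ contain a cycle, and hence a piece of a coarse variable, which has length at least $M$. Since $|w'|\leq CM$, the path has fewer than $\kappa(C+1)$ steps. Let $\lambda$ be its length, including the tail and head. Then $(*)$ applies to $S_i-\lambda$. If block $i$ is light, then $\lambda(\bv)=n_i$ and the same steps fit $w$.

Suppose that block $i$ is heavy. By $(*)$, each of its free atoms occurs exactly once in $\lambda$, and no other free atom occurs. In particular, block $i$ is not an inner block of $\rho$, and $\gamma$ uses each of its surviving pure pieces once. Cancel the free atoms in the equation $S_i(\bv)=\lambda(\bv)$. What remains on the left is at most $c_i+2\theta\leq f(T)$. Hence every remaining atom on the right has length at most $T$.

Let $\eta$ be the total length of the non-free heads and tails in $S_i$, minus the corresponding total in $\lambda$. Then $|\eta|\leq2T$, and $\gamma$ witnesses $E(q,q',\eta)$ for the shortened block. By (c), this statement also holds for the original block. Take a path that witnesses it, and let its distinguished steps use the original pure pieces of block $i$, each once. Together with the same tail and head, this path reads exactly $n_i$ zeros.

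We have constructed an accepting run on $w$ that uses only pieces of $\rho$. An inner block longer than $B$ is free, so by Case 1 its piece is used only at its own place. This is the required contradiction.
\end{IEEEproof}

\subsection{Keeping merged pieces at their own places}

Call a string \emph{$T$-simple} if it is a concatenation of at most $T$ strings, each with a period at most $T$. A $T$-simple string is $T'$-simple for all $T'\geq T$.

\begin{lemma}\label{lem:mark}
Given any instance and $m,T\geq1$, one can compute $g=g(m,T)>T$ with the following property. Let an accepting run of $\cJ$ on $w$ be cut into at most $m$ segments. Suppose that each segment either reads a $T$-simple string or is a single piece that is not $g$-simple. Call the latter pieces \emph{private} and all others \emph{public}. Call a run of $\cK$ \emph{restricted} if it uses only these pieces, and uses the private ones only at their own places. If no restricted run accepts $w$, then there is a leak of length at most $g$.
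\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Coding.} Let $\ell=T!$. The \emph{code} of a string is obtained by writing a new letter $0$ at each position whose letter equals the one $\ell$ positions earlier. Coding is injective and preserves length.

We translate the instance accordingly. For $p,s\in\Gamma^\ell$, introduce a variable $(x,p,s)$. Its envelope consists of the codes, with the first $\ell$ letters deleted, of the strings in $U_x\cap p\Gamma^*\cap\Gamma^*s$. These envelopes are regular; choose $\theta$ for them as above. The new automata read codes and remember the last $\ell$ decoded letters. An $x$-transition is replaced by paths that read the code of $p$ in the current context, take a transition labeled $(x,p,s)$, and remember $s$. We also add parallel paths of letters for the public pieces of $x$ shorter than $\ell+\theta$, and then remove $\varepsilon$-transitions.

Only finitely many coded instances can arise, and all bounds below are taken over this finite family. A leak of a coded instance decodes to a leak of the same length, whose valuation includes the added short strings. We will have $g\geq\ell+\theta$, so the private pieces are longer than $\ell+\theta$. The given run thus becomes a run on the code of $w$ in which all pieces have length at least $\theta$. No restricted run accepts this code. At most $d=mT\ell$ nonzero letters lie outside the coded private pieces.

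\smallskip\noindent\emph{Step 2: A congruence.} A \emph{syllable} is a string $0^nb$ with $b\neq0$. In the coded automaton $\cK$, with $\kappa$ states, replace each variable transition by paths that spell the public pieces of its variable. At most $\kappa+\kappa^2d$ states can then be entered by a nonzero letter.

Call two sequences of syllables equivalent if they induce the same reachability relation on these states and are syntactically equivalent for all envelopes. This is a congruence. Its index has a computable bound $\mu$, however many public pieces there are. Every class has a member with fewer than $\mu$ syllables.

A private piece that is not pure has the form $0^nb\,y\,0^{n'}$, where $y$ is a sequence of syllables. Replacing $y$ by an equivalent sequence keeps the piece in its envelope. It also creates no accepting restricted run. Indeed, a restricted run either uses the piece at its own place, or crosses $y$ by letters and public pieces. In both cases it transfers back to the old string.

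Put $\omega=\mu!$ and
$$Y=d+m(4\mu+2\omega+3),\quad d'=Y+m^2(Y+m)\omega.$$
Let $B$ be the bound of Lemma~\ref{lem:sparse} for $d'$, and put
$$g=\max\{13,\ \ell+\theta,\ \ell(\omega+\mu+1)(B+1)\}.$$

\smallskip\noindent\emph{Step 3: Rewriting the private pieces.} A \emph{mismatch} is a sequence of $\omega+1$ syllables whose first and last syllables differ. Consider the $j$th private piece.

\emph{Case 1: $y$ has a syllable with more than $B$ zeros.} Keep this syllable. Replace the sequences before and after it by equivalent ones with fewer than $\mu$ syllables.

\emph{Case 2: Case 1 fails, and $y=y_0Dy_1D'y_2$, where $D,D'$ are mismatches and $y_1$ has at least $\mu$ syllables.} Two of the first $\mu+1$ prefixes of $y_1$ are equivalent. Hence there are sequences $e,e'$ with fewer than $\mu$ syllables, and $h$ with exactly $\omega$ syllables, such that $y_1$ is equivalent to $eh^ke'$ for all $k$. Replace $y_1$ by $eh^{k_j}e'$, where $k_j=j(Y+m)$. Shorten $y_0$ and $y_2$ as in Case 1.

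There is no third case. Otherwise the piece is pure, or $y$ consists of a sequence without mismatches, at most $\omega+\mu+1$ further syllables, and another sequence without mismatches, with all syllables of length at most $B+1$. The coded piece is then a concatenation of at most six strings, each with a period $p\leq(\omega+\mu+1)(B+1)$.

Such a string decodes to $p\ell$ or fewer letters followed by a string of period $p\ell$. To see this, let $i>p\ell$. The code letters at $i+p\ell,i+(p-1)\ell,\dots,i+\ell$ equal those at $i,i-\ell,\dots,i-(p-1)\ell$. If one of them is nonzero, the first nonzero one is the decoded letter at both $i+p\ell$ and $i$. If all are zero, these two decoded letters agree by the definition of the code. Including its first $\ell$ letters, the original piece is therefore a concatenation of at most 13 strings with periods at most $g$. But it is not $g$-simple, a contradiction.

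\smallskip\noindent\emph{Step 4: Uniqueness.} View the resulting string $w'$ as a sequence of syllables, ignoring its final zeros. It has at most $Y$ syllables outside the powers inserted in Case 2, and at most $d'$ in all.

Extend the power in the $j$th piece to a maximal sequence of syllables of period $\omega$. The mismatches $D$ and $D'$ stop the extension on both sides within that piece. The extension has between $k_j\omega$ and $k_j\omega+Y$ syllables, and these ranges are disjoint for different $j$. Any maximal sequence of period $\omega$ in $w'$ with at least $k_1\omega>Y+m(\omega-1)$ syllables overlaps an inserted power in at least $\omega$ syllables. It therefore equals the extension of that power. So each extension is the only maximal sequence of period $\omega$ of its length, and a piece of Case 2 occurs in $w'$ only at its own place.

A piece of Case 1 has an inner block longer than $B$. Hence every run of the kind described in Lemma~\ref{lem:sparse} is restricted, and none accepts $w'$. That lemma gives a leak of length at most $B\leq g$, which we decode.
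\end{IEEEproof}

\subsection{The decision procedure}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dec}]
Take $m$ from Lemma~\ref{lem:zones}. Put $T_0=1$ and $T_{j+1}=g(m,T_j)$, where $g$ comes from Lemma~\ref{lem:mark} for the extended instance. Suppose that there is a leak, and take the zones of Lemma~\ref{lem:zones}. For each zone, there is at most one $j$ for which it is $T_{j+1}$-simple but not $T_j$-simple. So for some $j\leq m$, every zone is either $T_j$-simple or not $T_{j+1}$-simple.

Seal the zones of the second kind. By Lemma~\ref{lem:zones}, no restricted run accepts. By Lemma~\ref{lem:mark}, there is a leak of length at most $T_{m+1}$. It remains to examine the strings $w$ up to this length, and the valuations made of factors of $w$.
\end{IEEEproof}

The envelope $\Gamma^*$ satisfies both assumptions of Theorem~\ref{thm:dec}. We obtain the following corollary.

\begin{corollary}
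It is decidable whether a DES is strongly $W$-$CA$-opaque under all attacks on its attackable transitions. It is also decidable whether two regular expressions over $\Gamma\cup\cX$ denote the same language under every substitution of subsets of $\Gamma^*$ for the variables.
\end{corollary}

Variables cannot be treated as fresh letters here. For example, $xa\subseteq ax\cup\Gamma^*b\Gamma^*$ holds under every substitution when $\Gamma=\{a,b\}$.

\begin{remark}
The procedure also covers transitions that must share an attack language, by giving them the same variable. Transitions with known regular attack languages can be built into $\cJ$ and $\cK$. Our length bound is not elementary, and we do not determine the exact complexity. The problem is PSPACE-hard because it includes classical opacity \cite{cassez}.
\end{remark}

\section{Undecidability for the remaining envelopes}\label{s5}

\subsection{Relays}

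We first identify a pattern that occurs in every regular factor-closed envelope that is not almost local.

\begin{definition}
A \emph{relay} of length $k$ for a language $U$ consists of strings $u_1,\dots,u_k$ of a common length $\ell\geq1$, and strings $v_1,\dots,v_k$, such that, with indices modulo $k$:
\begin{itemize}
\item[(R1)] $u_iv_i\neq v_iu_{i+1}$ for all $i$;
\item[(R2)] $u_i^+v_iu_{i+1}^+\subseteq U$ for all $i$;
\item[(R3)] no string of $u_1^+v_1\cdots u_k^+v_k$ is a factor of a string of $U$.
\end{itemize}
\end{definition}

Thus one forged string can cover any one change between periodic patterns, but cannot cover a full turn.

\begin{lemma}\label{lem:structure}
Let $U$ be nonempty, regular and factor-closed, with $s$ syntactic classes. The following are equivalent:
\begin{enumerate}
\item $U$ is almost local;
\item $U$ has no relay;
\item $\Loc_{4s}(U)\subseteq U^{2s+1}$.
\end{enumerate}
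\end{lemma}

\begin{IEEEproof}
Clearly 3) implies 1). Given a relay, the string $(u_1^Nv_1\cdots u_k^Nv_k)^c$ lies in $\Loc_N(U)$. It is not in $U^c$, because $c-1$ cuts leave one turn uncut. So 1) implies 2).

Suppose that 3) fails, and take $z\in\Loc_{4s}(U)\setminus U^{2s+1}$. Write $\equiv$ for syntactic equivalence. Divide $z$ into $r$ windows of length $s$ and a shorter remainder. Window $j$ has two equivalent prefixes. Hence it has a proper prefix $p_j$ with $p_je_j\equiv p_j$ for some nonempty idempotent $e_j$. Cutting after each $p_j$ gives $z=z_0\cdots z_r$, where $|z_j|<2s$ and $z_{j-1}e_j\equiv z_{j-1}$. For $1\leq j<r$,
$$z_{j-1}e_jz_je_{j+1}\equiv z_{j-1}z_j\in U,$$
so $e_jz_je_{j+1}\in U$.

Now factor $z$ greedily. After $z_0$, start at $i=1$. Take the last $j$ with $e_j\equiv e_i$, split off $z_i\cdots z_{j-1}$ and then $z_j$, and continue at $j+1$. This produces at most $2s+1$ factors, so one of them is outside $U$. Hence there are $i<j$ with $e_i\equiv e_j$ and $z_i\cdots z_{j-1}\notin U$. Let the $u$'s be powers of $e_i,\dots,e_{j-1}$ of a common length, and let the $v$'s be $z_i,\dots,z_{j-1}$. Then (R2) holds. So does (R3), because every full turn is equivalent to $e_iz_i\cdots z_{j-1}$.

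It remains to obtain (R1). If $uv=vu'$ with $u$ nonempty, then $v$ is a prefix of a power of $u$. So if (R1) failed at every index, $u_1v_1\cdots u_kv_k=u_1^kv_1\cdots v_k$ would be a prefix of a power of $u_1$. It would then lie in $U$, contrary to (R3). List the cycle twice, starting at an index where (R1) holds. This preserves (R2) and (R3).

While (R1) fails somewhere, let $j\geq2$ be the first such index. Delete $u_j$, and replace $v_{j-1},v_j$ by $v=v_{j-1}u_jv_j$. Since
$$u_{j-1}^pvu_{j+1}^q=u_{j-1}^pv_{j-1}u_j^{q+1}v_j$$
and $v_j$ is a prefix of a power of $u_j$, (R2) is preserved. The set of full turns can only shrink, so (R3) is preserved. The strings $u_{j-1}v$ and $vu_{j+1}$ are obtained by appending $u_jv_j$ to the distinct strings $u_{j-1}v_{j-1}$ and $v_{j-1}u_j$. So (R1) holds for $v$, and the process ends with a relay.
\end{IEEEproof}

\begin{theorem}\label{thm:undec}
If a language $U$ has a relay of length $k$, then $\Rob(U)$ is $\Pi^0_1$-hard, even for systems with $4k+17$ attackable transitions.
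\end{theorem}

The rest of this section proves the theorem. The secret behavior will force strings into the attack languages, which then serve as arithmetic tables. The non-secret behavior will use earlier table entries to check later ones, and finally to check a computation.

We first need to locate positions in an observation. Put $D=\ell+\max_i|v_i|$ and $a_i=u_i^{3D}$. A \emph{chain} is a string
$$a_i^{t_i}v_ia_{i+1}^{t_{i+1}}\cdots v_{r-1}a_r^{t_r}$$
with positive exponents, where the subscripts of $a$ and $v$ are read modulo $k$. We call $a_j^{t_j}$ \emph{stretch} $j$.

\begin{lemma}\label{lem:sync}
Suppose that $a_{i-1}v_{i-1}a_i^tv_ia_{i+1}$, with $t\geq1$, occurs in a chain. The occurrence determines a stretch $j$ with $t_j=t$. If $j\equiv i\pmod k$, its factor $a_i^t$ is exactly that stretch.

Moreover, let stretch $j$ be neither first nor last. If the chain continues from the start of this stretch with $a_j^t$, then $t\leq t_j$. If it continues with $a_j^tv_ja_{j+1}$, where $t\geq1$, then $t=t_j$.
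\end{lemma}

\begin{IEEEproof}
A \emph{defect} is a position whose letter differs from the one $\ell$ positions earlier. Every defect of a chain is among the $D$ positions that follow the end of a stretch. By (R1), each stretch except the last is followed by a defect. Call the first such defect a \emph{post}. The posts are exactly the defects preceded by $D$ positions without defects. This can be recognized from the preceding $D+\ell\leq|a_i|$ letters.

Hence the two posts of the given string fall on consecutive posts of the chain, say those around stretch $j$. The posts around a stretch with exponent $t$ are at distance $3D\ell t+\eta$, where $-D<\eta<2D$. So $t_j=t$. The offset of a post from the end of the preceding stretch depends only on the index modulo $k$. This gives the alignment and the last assertion. Finally, $a_j^{t_j+1}$ has no defect, but would cover the post after stretch $j$.
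\end{IEEEproof}

\subsection{Encoding computations}

We reduce from machines with one register, initially $1$, and a deterministic finite control. An instruction either multiplies the register by $2$ or $3$, or branches on divisibility by $2$ or $3$ and divides when possible. Halting is $\Sigma^0_1$-complete, since the register can hold two counters as $2^m3^n$ \cite[Ch.~14]{minsky}. We may assume that the initial control state is not halting.

A \emph{cell} is a chain
$$a_0v_0\,a_1^{t_1}v_1\cdots a_r^{t_r}v_r\,a_{r+1},\qquad t_j=Mn_j+c_j+1,$$
where $1\leq c_j\leq M$ and $M$ is fixed below. The number $n_j\geq0$ is the \emph{value} of stretch $j$. For $1\leq j<r$, the string $v_j$ is \emph{junction} $j$. It leads from the value $n_j$ to the value $n_{j+1}$.

Each junction has a type $(\alpha,\beta,\gamma)$, whose \emph{ratio} is $(\alpha,\beta)$. The types are the copy $(1,1,0)$, the increment $(1,1,1)$, and, for $p\in\{2,3\}$, the operations ${\times}p=(1,p,0)$ and ${\div}p=(p,1,0)$. Put
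$$e=(n_j+\gamma)/\alpha,\qquad e'=n_{j+1}/\beta.$$
The junction is \emph{plausible} if $e$ and $e'$ are integers that are both zero or both positive. It is \emph{correct} if moreover $e=e'$.

\smallskip\noindent\emph{Variables.} Each variable has an \emph{index} modulo $k$. There are four variables of ratio $(1,1)$ for each index, and four variables of index $0$ for each of the other four ratios. In each group of four, two are \emph{upper} and two are \emph{lower} variables. One further variable $x_\top$ has index $0$. This makes $4k+17$ variables. For a variable $x$ of index $i$, we write $(p,q)\in A_x$ if $A_x$ contains
$$\langle p,q\rangle_i=a_i^{Mp+1}v_ia_{i+1}^{Mq+1}.$$
These strings are in $U$ by (R2), and they are distinct for distinct pairs, as the position of the post shows. For a variable of ratio $(\alpha,\beta)$, \emph{entry} $h$ is the pair $(\alpha h,\beta h)$.

\smallskip\noindent\emph{The first cell.} It starts with $n_1=0$. Its junctions repeat the following \emph{body} some number $Z\geq1$ of times. Certain junctions are designated as \emph{sites} of variables.
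\begin{enumerate}
\item Perform ${\times}2,{\div}2,{\times}3,{\div}3$ four times. These junctions are sites of the sixteen variables of the corresponding ratios, one for each.
\item Perform ${\times}3$.
\item Three times, perform $4k$ copies and then an increment. Each time, the copies are sites of the $4k$ variables of ratio $(1,1)$, one for each.
\item Perform ${\div}3$, and then a copy that is a site of $x_\top$.
\end{enumerate}
Pad the body with further copies so that its number $\Pi$ of junctions is a multiple of $k$, and so that the listed junctions are more than $6k$ from each other and from its ends. Arrange also that, modulo $k$, each site is at the index of its variable and each multiplication or division is at index $0$. Put $M=\Pi+1$. In the first cell, $c_j=1+(j\bmod\Pi)$.

The \emph{site string} at a site $j$ is the factor $\langle n_j,n_{j+1}\rangle_j$ around $v_j$. The site strings are called \emph{slots}, except for those of $x_\top$ outside the last body.

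\smallskip\noindent\emph{The second cell.} Here $c_j=M$ and $n_1=1$, and there are no sites. The junctions form rounds of $3k$, one round per instruction. The control state and the first value of a round determine the next control state and the operation to be performed. The last junction of the round has this operation as its type, or is a copy if a divisibility test fails. All other junctions are copies. The cell ends when the control halts.

\smallskip
Let $\#$ be a letter not used in $U$. A string is \emph{well formed} if it consists of a first cell, $\#$, and a second cell, and all its junctions are plausible. Well-formedness involves only the control state, residues, and comparisons with constants. So the well-formed strings form a regular language.

\smallskip\noindent\emph{Tests.} Each variable $x$ has a set $R_x\subseteq\mathbb N$. A \emph{test} $(x,L)$ at junction $j$ \emph{fires} if
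\begin{equation}\label{eq:fire}
n_j-p\in L\ \text{ and }\ n_{j+1}-q\in R_x\ \text{ for some }(p,q)\in A_x.
\end{equation}
A junction $j$ of type $(\alpha,\beta,\gamma)$ carries a test for each of the four variables of ratio $(\alpha,\beta)$ and index $j\bmod k$, with
\begin{align*}
\text{upper:}\quad&L=\{\alpha-\gamma\},&&R_x=[2\beta,\infty),\\
\text{lower:}\quad&L=[2\alpha-\gamma,\infty),&&R_x=\{\beta\}.
\end{align*}
The one exception is that, in the first cell, the test of $x$ is omitted within distance $3k$ of a site of $x$. Since sites are more than $6k$ apart, every junction keeps an upper and a lower test. In addition, junction $2k$ of each round of the second cell carries an \emph{overflow test}, with variable $x_\top$ and $L=R_{x_\top}=[1,\infty)$. The tests of junction $j$ are determined by the part of the string before stretch $j$.

At a plausible junction, entry $h$ fires an upper test exactly when $e-h=1$ and $e'-h\geq2$. It fires a lower test exactly when $e-h\geq2$ and $e'-h=1$. This has two consequences.
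\begin{itemize}
\item[(T1)] No entry fires an upper or lower test at a correct junction.
\item[(T2)] If a plausible junction is incorrect and the variables of its ratio contain all entries $h<e$, then a test fires. Take $h=\min(e,e')-1$.
\end{itemize}

\subsection{The system and its correctness}

The system $G$ has states $q_0,q_J,q_K$, with $Q_J=\{q_J\}$ and $Q_K=\{q_K\}$. For each variable $x$ it has one attackable transition from $q_x$ to $q'_x$, with attack language $A_x$. These transitions carry a new event, which is the only attackable one. The states are connected by disjoint automata for the following regular languages, over $\#$ and the letters of $U$.
\begin{itemize}
\item[(a)] From $q_0$ to $q_K$: the strings that are not well formed.
\item[(b)] From $q_0$ to $q_x$: the strings $za_j^{c_j+Mo}$, where $z$ is the part of a well-formed string before a stretch $j$, junction $j$ carries a test $(x,L)$, and $o\in L$.
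\item[(c)] From $q'_x$ to $q_K$: the strings that begin with $a_{i+1}^{Mo+c}v_{i+1}a_{i+2}$, where $i$ is the index of $x$, $o\in R_x$ and $1\leq c\leq M$.
\item[(d)] From $q_0$ to $q_x$, where $x$ is the variable of the first slot: the parts of well-formed strings before that slot.
\item[(e)] From $q'_x$ to $q_y$: the strings that, in some well-formed string, separate a slot of $x$ from the next slot, when that slot belongs to $y$. From $q'_{x_\top}$ to $q_J$: the parts of well-formed strings after the last slot.
\end{itemize}
Distinct unobservable events on the nondeterministic choices make $G$ deterministic.

A run forgets how it entered an attackable transition. We must therefore show that tests and slots cannot be confused. This is where (R3) and the omitted tests are needed.

\begin{lemma}\label{lem:slots}
Let $w$ be well formed and let all $A_x\subseteq U$. A run on $w$ enters $q_x$ only through (b) or at the beginning of a site string of $x$. Moreover, $w\in\Phi^\pi(J)$ if and only if every slot belongs to the attack language of its variable.
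\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:sync}, a prefix of $w$ in (b) or (d) is divided into stretches in the same way as $w$. So (d) ends at the first slot, and (b) ends in the indicated stretch $j$.

A string in (e) that leaves $q'_x$ begins with
$$a_{i+1}^{c_{i+1}}v_{i+1}a_{i+2}^{t}v_{i+2}a_{i+3},$$
where $i$ is a site of $x$ in some well-formed string. The exponent $t$ determines $c_{i+2}<M$. It thus identifies the first cell and the position modulo $\Pi$. By Lemma~\ref{lem:sync}, any occurrence of this string in $w$ starts at the end of the site string of some site $j'$ of $x$, and stays aligned from there. If it leads to $q_y$, it ends at the beginning of a site string of $y$, and passes no slot. If it leads to $q_J$, the position of $\#$ shows that $j'$ is in the last body. This proves the first assertion.

Consider the piece of $x$ read just before such an occurrence. It starts in a stretch $j\leq j'+1$ of the first cell. Suppose that it does not start at the beginning of the site string of $j'$. Then it starts at another site or through (b). In both cases $|j-j'|>3k$, so $j'>j+3k$. The piece then contains a full turn of the relay, contrary to (R3). So the piece is exactly the site string of $j'$, and it was not entered through (b).

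Consequently, a run to $q_J$ starts with (d) and reads every slot as a piece. Conversely, if all slots are available, (d) and (e) give such a run.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:undec}]
We show that robust opacity fails if and only if the machine halts.

Suppose that $w\in\Phi^\pi(J)\setminus\Phi^\pi(K)$ for an attack inside $U$. By (a), $w$ is well formed. By Lemma~\ref{lem:slots}, every slot is in its attack language. No test fires, since otherwise (b), the piece in (\ref{eq:fire}), and (c) would give a run to $q_K$.

Number the bodies from $0$. We claim that body $n$ starts with value $n$, that the variables of ratio $(1,1)$ contain all entries $h<3n$, and that those of the other ratios contain all entries $h<n$. This is trivial for $n=0$. Assume it for $n$, and apply (T2) to the junctions of the body in order.

In parts 1 and 2, multiplications and divisions have $e=n$, and copies have $e\leq3n$. So they are all correct, and part 1 supplies entry $n$ to its sixteen variables. Part 3 starts with value $3n$. Its first sites are correct and supply entry $3n$, which forces the first increment and the following copies to be correct. The next two repetitions supply entries $3n+1$ and $3n+2$ in the same way, and reach the value $3n+3$. The division in part 4 has $e=n+1$, so it is correct, and so are the remaining copies. This proves the claim for $n+1$.

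After the last body, the variables of ratio $(1,1)$ contain all entries $h<3Z$, those of the other ratios contain all entries $h<Z$, and $(Z,Z)\in A_{x_\top}$. Consider a round of the second cell that starts with a value at most $3Z$, as the first round does. Its copies are correct by (T2). Its overflow test does not fire, so the value is at most $Z$. Hence its last junction is correct by (T2), and the next value is at most $3Z$. By induction, the second cell is a genuine halting computation.

Conversely, suppose that the machine halts. Let $Z$ bound its register values. Take the well-formed string $w$ with $Z$ bodies in which all junctions are correct. Let $A_x$ consist of the slots of $x$. These are nonempty subsets of $U$, and $w\in\Phi^\pi(J)$. No upper or lower test fires, by (T1). No overflow test fires, since $A_{x_\top}$ contains only $(Z,Z)$.

Suppose that a run on $w$ reaches $q_K$. It must enter some $q_x$ in a stretch $j$, read a piece $\langle p,q\rangle_j$, and continue with (c). By Lemma~\ref{lem:slots}, it enters after reading $a_j^{c_j+Mo}$ in that stretch, where $o$ comes from (b), or $o=0$ at a site of $x$. Lemma~\ref{lem:sync}, applied to this stretch and the next, gives
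\begin{align*}
t_j&=c_j+Mo+Mp+1,\\
t_{j+1}&=Mq+1+Mo'+c
\end{align*}
for some $o'\in R_x$ and $1\leq c\leq M$. Thus $n_j-p=o$ and $n_{j+1}-q=o'$. If the run entered through (b), a test fires, which is impossible. If it entered at a site, then $p=n_j$. All sites of $x$ are correct and have the same type, so $q=n_{j+1}$. This contradicts $0\notin R_x$. Hence $w\notin\Phi^\pi(K)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
When all envelopes equal a factor-closed $U$, we have $F=U$, and (\ref{eq:merge}) is automatic. So part 1 follows from Proposition~\ref{prop:instance} and Theorem~\ref{thm:dec}. Part 2 follows from Proposition~\ref{prop:instance}, Lemma~\ref{lem:structure} and Theorem~\ref{thm:undec}. Part 3 holds because condition 3) of Lemma~\ref{lem:structure} is an inclusion of regular languages.
\end{IEEEproof}

Theorems~\ref{thm:dec} and~\ref{thm:undec} also settle some envelopes that are not factor-closed.

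\begin{example}
Suppose that the attacker sends a message $b$, padded with events from a nonempty set $\Delta$ that does not contain $b$. If the padding follows the message, the envelope is $b\Delta^*$. Its factors form $F=\Delta^*\cup b\Delta^*=\Loc_2(F)$, and the left side of (\ref{eq:merge}) is empty. So robust opacity is decidable. If padding is possible on both sides, the envelope is $\Delta^*b\Delta^*$. It has the relay $u_1=u_2=a\in\Delta$, $v_1=v_2=b$. So robust opacity is undecidable, already with 25 attackable transitions.
\end{example}

\section{Conclusion}\label{s6}

We have studied strong opacity when the user knows the sensor attack and the designer knows only an envelope. The results are as follows.
(1) For a common regular, factor-closed envelope, robust opacity is decidable if and only if the envelope is almost local, and this condition is decidable.
(2) The decidable case includes a completely unknown attacker. It also yields a decision procedure for identities of regular expressions with variables and constants over a given alphabet.
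(3) In the other case the problem is $\Pi^0_1$-complete, with a fixed number of independently attacked transitions.

Two questions remain open: the exact complexity of the decidable case, and a full classification of regular envelopes that are not factor-closed or that differ between transitions.

\begin{thebibliography}{99}
\bibitem{lin} F.~Lin, ``Opacity of discrete event systems and its applications,'' \emph{Automatica}, vol.~47, no.~3, pp.~496--503, 2011.
\bibitem{saboori} A.~Saboori and C.~N. Hadjicostis, ``Notions of security and opacity in discrete event systems,'' in \emph{Proc. 46th IEEE Conference on Decision and Control}, pp.~5056--5061, 2007.
\bibitem{jacob} R.~Jacob, J.-J. Lesage, and J.-M. Faure, ``Overview of discrete event systems opacity: Models, validation, and quantification,'' \emph{Annual Reviews in Control}, vol.~41, pp.~135--146, 2016.
\bibitem{wintenberg} A.~Wintenberg, M.~Blischke, S.~Lafortune, and N.~Ozay, ``A general language-based framework for specifying and verifying notions of opacity,'' arXiv:2103.10501, 2021.
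\bibitem{cassez} F.~Cassez, J.~Dubreil, and H.~Marchand, ``Synthesis of opaque systems with static and dynamic masks,'' \emph{Formal Methods in System Design}, vol.~40, no.~1, pp.~88--115, 2012.
\bibitem{alter} S.~Zheng, S.~Shu, and F.~Lin, ``Modeling and control of discrete-event systems under joint sensor--actuator cyberattacks,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~11, no.~2, pp.~782--794, 2024.
\bibitem{source} S.~Zheng, Y.~Liu, S.~Shu, and F.~Lin, ``Opacity of discrete event systems under sensor attacks,'' arXiv:2611.13053, 2026.
\bibitem{lwcy} F.~Lin, C.~Wang, J.~Chen, and X.~Yin, ``Deterministic and nonblocking supervisory control of discrete event systems under cyber attacks,'' arXiv:2605.25807, 2026.
\bibitem{nakamura} Y.~Nakamura and R.~Sin'ya, ``Words-to-letters valuations for language Kleene algebras with variable and constant complements,'' arXiv:2411.16397, 2024.
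\bibitem{barceló} P.~Barcel\'o, L.~Libkin, and J.~Reutter, ``Parameterized regular expressions and their languages,'' arXiv:1107.0577, 2011.
\bibitem{okhotin} A.~Okhotin, ``Decision problems for language equations,'' \emph{Journal of Computer and System Sciences}, vol.~76, pp.~251--266, 2010.
\bibitem{halava} V.~Halava, ``Undecidability in finite transducers, defense systems and finite substitutions,'' arXiv:2111.15420, 2021.
\bibitem{havlena} V.~Havlena, M.~He\v{c}ko, L.~Hol\'{\i}k, and O.~Leng\'al, ``Negated string containment is decidable,'' arXiv:2506.22061, 2025.
\bibitem{tilson} B.~Tilson, ``Categories as algebra: An essential ingredient in the theory of monoids,'' \emph{Journal of Pure and Applied Algebra}, vol.~48, pp.~83--198, 1987.
\bibitem{parikh} R.~J. Parikh, ``On context-free languages,'' \emph{Journal of the ACM}, vol.~13, no.~4, pp.~570--581, 1966.
\bibitem{gs} S.~Ginsburg and E.~H. Spanier, ``Semigroups, Presburger formulas, and languages,'' \emph{Pacific Journal of Mathematics}, vol.~16, no.~2, pp.~285--296, 1966.
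\bibitem{minsky} M.~L. Minsky, \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\end{thebibliography}

\end{document}
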